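# Minimax Optimal Fast Rates for Dictionary Learning in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves generalization bounds of order $1/m$ for dictionary learning from $m$ samples in an arbitrary Hilbert space, answering a question of Vainsencher, Mannor and Bruckstein (2011). For $p$ atoms and $k$-sparse codes, the rate is $\tilde O(pk^2/m)$ for arbitrary dictionaries and $\tilde O(pk/m)$ for incoherent ones. For $\ell_1$-bounded codes it is $\tilde O(p^2/m)$. We then show that no algorithm improves on the first rate by more than logarithmic factors. For sample sizes between a fixed polynomial in $p$ and an exponential in $k$, every learner that returns $p$ atoms has error $\Omega(pk^2/m)$ on some distribution whose optimal error is at most $1/m$.

## 1 INTRODUCTION

Since the work of Olshausen and Field (1997), learned dictionaries have been a standard way to represent data. One fits $p$ atoms so that each training signal is close to a combination of a few of them, and then uses the same atoms on new signals. The signals are often very high dimensional, and with kernels they are infinite dimensional.

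We study how quickly the error on new signals decreases with the sample size $m$. A dictionary is useful when its error is small, and in that regime one hopes for a rate of $1/m$ in place of $1/\sqrt m$. Vainsencher et al. (2011) proved such a fast rate, $\tilde O(dp/m)$, in dimension $d$. For sparse codes they needed the dictionary to be incoherent. They asked whether fast rates hold in infinite dimension. They also asked for lower bounds, and in particular whether unrestricted dictionaries are more complex than incoherent ones.

*We prove fast rates that hold in every dimension and need no incoherence, and we show that for unrestricted sparse dictionaries our rate is minimax optimal up to logarithms.* The lower bound applies to every algorithm that outputs a dictionary of the prescribed size. It shows that giving up incoherence costs a factor of $k$ in the sample size, up to logarithms, however the dictionary is trained.

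Section 2 sets up the problem. Section 3 proves two covering number bounds, and Section 4 turns them into fast rates. Section 5 gives the lower bound, and Section 6 specializes the results to square dictionaries. The longer proofs are in the appendix.

### 1.1 Related works

The closest work is that of Vainsencher et al. (2011). Gribonval et al. (2015) and Liu et al. (2016) give further dimension dependent bounds. Maurer and Pontil (2010) give the dimension independent slow rate $\tilde O(\lambda p/\sqrt m)$ for the squared error with codes of $\ell_1$ norm at most $\lambda$. Bounds for unions of subspaces (Fefferman et al., 2016; Bucarelli et al., 2023) need no incoherence, but here they would scale with the number $\binom pk$ of subspaces.

The lower bound of Bartlett, Linder and Lugosi (1998) is for vector quantization. Those of Jung et al. (2014) and Shakeri et al. (2016) concern recovering the atoms of a generative model. For polytopes with few vertices, the VC dimension exceeds the number of parameters (arXiv:2612.18511, following Kupavskii, 2020). That result concerns labeled examples and exact membership, while our learner sees unlabeled signals and pays their distance.

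Several of our tools have earlier sources.

- Projecting at random and then counting is used by Arriaga and Vempala (2006) and Fefferman et al. (2016). Magen (2007) showed that projections preserve distances to affine spans of few points.
- Deriving fast rates from covers of the square root of a loss follows the ideas of Srebro et al. (2010) and Zhou et al. (2023).
- Storing many bits in one real parameter is the bit extraction technique of Bartlett, Maiorov and Meir (1998).
- Identifying the rows of an inverse dictionary by their sparsity on the data is due to Spielman et al. (2012).

## 2 BACKGROUND

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\tilde O$ hides logarithmic factors. We take $m\ge2$ and $1\le k\le p$, and we put
$$\Lambda=k\log(ep/k)+\log m.$$
We make the usual measurability assumptions on suprema and algorithms.

### 2.1 Dictionaries and Codes

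Signals lie in the unit ball of a real Hilbert space $\mathcal H$. A dictionary $D=(d_1,\dots,d_p)$ consists of $p$ atoms from the same ball. Given a set of codes $\mathcal A\subset\mathbb R^p$ containing $0$, the reconstruction error is
$$h_D(x)=\inf_{a\in\mathcal A}\|x-Da\|\in[0,1].$$
As in Vainsencher et al. (2011), the distance is not squared. We consider two kinds of codes and give each a complexity $\Gamma$.

- **Unrestricted sparse codes.** Here $\mathcal A=\{a:\|a\|_0\le k\}$ and $\Gamma=p\Lambda^2$.
- **Bounded codes.** Here $\mathcal A\subset\{a:\|a\|_0\le k,\ \|a\|_1\le\lambda\}$ for some $\lambda\ge1$, and $\Gamma=p\Lambda\log(\lambda m)$. Taking $k=p$ allows the whole $\ell_1$ ball.

We call $D$ *incoherent* if its atoms have unit length and its Babel function is at most $1/2$. This means that $\sum_{j\in S}|\langle d_i,d_j\rangle|\le 1/2$ whenever $|S|\le k-1$ and $i\notin S$.

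### 2.2 Fast Rates

For a distribution $\nu$ and an i.i.d. sample $x_1,\dots,x_m$, write
$$L(D)=\mathbb E_\nu h_D,\qquad L_m(D)=\frac1m\sum_{i=1}^m h_D(x_i),\qquad L^*=\inf_D L(D).$$
A fast rate is a bound $L(D)\le(1+\eta)L_m(D)+\tilde O(1/m)$ that holds for all $D$ at once, where $\eta>0$ is fixed.

### 2.3 Covering Numbers

Let $\mathcal G$ be the class of functions $\sqrt{h_D}$. A family of dictionaries is *$\gamma$-separated* on a set of points if, for any two of them, the values of $\sqrt{h_D}$ differ by more than $\gamma$ at one of the points. We write $N_\infty(\mathcal G,\gamma,2m)$ for the largest, over $2m$ points in the unit ball, of the sup-norm $\gamma$-covering number of $\mathcal G$ on those points. A maximal separated family is a cover, so it suffices to bound the size of separated families.

### 2.4 Two Standard Tools

**Gaussian projections** (Davidson and Szarek, 2001, Theorem II.13). Let $\Phi$ have $q$ rows and independent $N(0,1/q)$ entries. Fix a subspace of dimension at most $k+1$ and $u>0$. With probability at least $1-2e^{-u^2/2}$, every unit vector $x$ in the subspace satisfies
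$$\big|\|\Phi x\|-1\big|\le(\sqrt{k+1}+u)/\sqrt q.$$

**Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). Any $s\ge1$ real polynomials of degree at most $b\ge1$ in $v$ variables take at most $(8ebs)^v$ sign patterns in $\{-,0,+\}^s$.

## 3 COVERING NUMBER BOUNDS

Both of our covering bounds start from the following reduction to finite dimension.

**Lemma 3.1.** *Let $0<\gamma\le1$, and suppose $M$ dictionaries are $\gamma$-separated on $2m$ points of the unit ball. Then for some $q\le C\Lambda/\gamma^2$ there are at least $M/2$ dictionaries in $\mathbb R^q$ that are $\gamma/2$-separated on $2m$ points. These points and atoms have norm at most $2$.*

*Proof.* Call the points $x_1,\dots,x_{2m}$. Only finitely many vectors are involved, so we may assume $\mathcal H$ is finite dimensional. Put
$$u^2=2\log\Big(8m\binom pk\Big),\qquad q=\big\lceil16(\sqrt{k+1}+u)^2/\gamma^2\big\rceil .$$
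Say that $\Phi$ is good for $D$ if it preserves norms up to a factor $1\pm\gamma/4$ on each of the $2m\binom pk$ subspaces spanned by one $x_i$ and $k$ atoms. For each fixed $D$, this has probability at least $1/2$. Hence one fixed $\Phi$ is good for at least $M/2$ of the dictionaries.

Every residual $x_i-Da$ with $a\in\mathcal A$ lies in one of these subspaces. So when $\Phi$ is good for $D$,
$$(1-\gamma/4)\,h_D(x_i)\le h_{\Phi D}(\Phi x_i)\le(1+\gamma/4)\,h_D(x_i).$$
Since $h_D\le1$, the square roots differ by at most $\gamma/4$. The projected dictionaries are therefore $\gamma/2$-separated on the points $\Phi x_i$. The norm bounds also follow from goodness. ∎

### 3.1 Log Covering Number For Bounded Codes

**Lemma 3.2.** *For bounded codes and $1/m\le\gamma\le1$,*
$$\log N_\infty(\mathcal G,\gamma,2m)\le Cp\Lambda\log(\lambda m)/\gamma^2.$$

*Proof.* Apply Lemma 3.1. A linear map that is approximated on the basis vectors is approximated on the whole $\ell_1$ ball (Vainsencher et al., 2011; see also Trauger and Tewari, 2023, Lemma 3.2). So we round each projected atom to a net of the ball of radius $2$ with mesh $\gamma^2/(16\lambda)$.

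If two dictionaries have the same rounding, their errors differ by at most $\gamma^2/8$ everywhere. The square roots then differ by less than $\gamma/2$. Thus $M/2\le(1+64\lambda/\gamma^2)^{qp}$. ∎

### 3.2 Log Covering Number For Unrestricted Sparse Codes

Here $h_D$ is not continuous in $D$, so we count sign patterns instead of rounding.

**Lemma 3.3.** *For unrestricted sparse codes and $1/m\le\gamma\le1$,*
$$\log N_\infty(\mathcal G,\gamma,2m)\le Cp\Lambda^2/\gamma^2.$$

*Proof.* Apply Lemma 3.1 and call the projected points $\tilde x_i$. For $|S|\le k$, $i\le 2m$ and $0\le j\le\lceil4/\gamma\rceil$, consider the following polynomials in the entries of $E\in\mathbb R^{q\times p}$:
$$P_S=\det\operatorname{Gram}(E_S),\qquad P_{S,i,j}=\det\operatorname{Gram}(E_S,\tilde x_i)-(j\gamma/2)^4P_S .$$
Here $E_S$ denotes the columns indexed by $S$, and $P_\emptyset=1$.

When $P_S\neq0$, the ratio of the two determinants is the squared distance from $\tilde x_i$ to the span of $E_S$. Hence $\sqrt{h_E(\tilde x_i)}\le j\gamma/2$ exactly when some $S$ has $P_S\ne0$ and $P_{S,i,j}\le0$. It follows that $\gamma/2$-separated dictionaries have different sign patterns.

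There are at most $Cm^2(ep/k)^k$ polynomials, each of degree at most $2k$. Therefore $\log(M/2)\le Cqp\Lambda$. ∎

### 3.3 Observations on Results

It matters that these are covers of $\sqrt{h_D}$. A bound of order $\gamma^{-2}$ for $h_D$ would only give order $\gamma^{-4}$ for its square root. We avoid this loss because a random projection makes a relative error, so it approximates small distances more accurately than large ones.

## 4 FAST RATES IN ANY DIMENSION

**Theorem 4.1.** *Take either kind of codes, any distribution on the unit ball of $\mathcal H$, and $0<\delta<1$. With probability at least $1-\delta$, every dictionary satisfies*
$$\Big|\sqrt{L(D)}-\sqrt{L_m(D)}\Big|\le C\sqrt{\frac{\Gamma\log^2m+\log(1/\delta)}{m}}.$$
*In particular, for all $0<\eta\le1$,*
$$L(D)\le(1+\eta)L_m(D)+C\,\frac{\Gamma\log^2m+\log(1/\delta)}{\eta m}.$$

The proof is in Appendix A. The theorem answers the first question of Vainsencher et al. (2011) for each of their classes.

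**Corollary 4.1.1.** *For fixed $\eta$ and in any dimension, the fast rate is $\tilde O(pk^2/m)$ for $k$-sparse codes with arbitrary dictionaries. It is $\tilde O(pk/m)$ for $k$-sparse codes with incoherent dictionaries. It is $\tilde O(p^2/m)$ for the $\ell_1$ ball of radius $\lambda$, with logarithmic dependence on $\lambda$.*

*Proof.* Only the second claim needs an argument. By Gershgorin's theorem, the Gram matrix of any $k$ atoms of an incoherent dictionary has eigenvalues at least $1/2$. An optimal code has $\|Da\|\le1$, so $\|a\|_1\le\sqrt{2k}$. Hence $h_D$ agrees with the error for bounded codes with $\lambda=\sqrt{2k}$. ∎

**Corollary 4.1.2.** *If $L_m(\hat D)\le\inf_DL_m(D)+1/m$, then $\mathbb E L(\hat D)\le2L^*+C\Gamma\log^2(m)/m$. The same holds when both infima and $\hat D$ are restricted to a fixed subclass of dictionaries.*

*Proof.* If $\epsilon$ is the first bound in Theorem 4.1, then $\sqrt{L(\hat D)}\le\sqrt{L^*}+2\epsilon+m^{-1/2}$. Square this and integrate over $\delta$. ∎

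## 5 A LOWER BOUND FOR EVERY LEARNER

From here on we use unrestricted sparse codes.

**Theorem 5.1.** *There are absolute constants $c,K>0$ with the following property. Suppose $\dim\mathcal H\ge p\ge8k$ and $p^K\le m\le2^{k/13}$. For every possibly randomized algorithm that maps $m$ samples to a dictionary $\hat D$ with $p$ atoms, there is a distribution on the unit ball with*
$$L^*\le\frac1m\qquad\text{and}\qquad\mathbb EL(\hat D)\ge c\,\frac{pk^2}{m}.$$

A shattered set would not prove this. The learner sees only signals that it should represent, so it could try to represent the whole set at once. We instead build about $pk^2$ pairs of *probe* signals, such that any choice of one probe per pair is nearly represented by some dictionary. We then add *anchor* signals that reveal nothing about this choice. Any dictionary that fits the anchors will miss at least one probe in every pair.

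We work in $\mathbb R^p\subset\mathcal H$ and describe dictionaries by their inverses. For a square matrix $A$, let
$$\Sigma_\kappa(A)=\{x:\|Ax\|_0\le\kappa\}.$$
If $D$ consists of the rescaled columns of $A^{-1}$, then $h_D(x)=\operatorname{dist}(x,\Sigma_k(A))$.

Assume the hypotheses of the theorem with $K$ large. Write $k=6(2r+1)+k'$ with $0\le k'<12$, and put
$$n=k+1,\qquad H=n-8r-3\ge4r,\qquad\beta=p^{-4},\qquad\theta=4^{-H}.$$
The hypotheses give $k\ge13K$, so $r\ge k/13$ and
$$2^r\ge m\ge p^K.\tag{1}$$

### 5.1 Analysis for a Single Block

Name the coordinates of $\mathbb R^n$ as
$$t,\qquad v_j,u_j,s_j,f_j\ \ (j\in[r]),\qquad w_0,\dots,w_{2r},\qquad z_1,\dots,z_{2r},\qquad y_0,\dots,y_H .$$
The $v,u,s,f,w$ coordinates are called *plain*. Given bits $\sigma\in\{0,1\}^{[r]^3}$, put
$$\mu_{lj}=\beta\sum_{g=1}^r\sigma_{jlg}4^{-(r+g)}.$$

We define an $n\times n$ matrix $A_\sigma$ by listing its rows as linear forms. Each plain coordinate is itself a row. The *base rows* are
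$$\begin{aligned}
R_0&=t-\textstyle\sum_jv_j-w_0,\\
R_l&=t+\textstyle\sum_j\mu_{lj}v_j-u_l-w_l-\theta z_l&&(l\in[r]),\\
R_{r+g}&=\beta\,(t-f_g-w_{r+g}-\theta z_{r+g})-s_g&&(g\in[r]).
\end{aligned}$$
The *chain rows* are
$$\begin{aligned}
Y_0&=y_0+t-\textstyle\sum_lu_l,\\
Y_{r+g}&=y_{r+g}-4y_{r+g-1}+s_g+\beta f_g&&(g\in[r]),\\
Y_i&=y_i-4y_{i-1}&&(\text{all other }i\in[H]).
\end{aligned}$$
If we order the coordinates as plain, $t$, $z$, $y$, then $A_\sigma$ is triangular with nonzero diagonal. So it is invertible. We write $A_0$ for the matrix with all bits zero.

The plain and base rows split into $2r+1$ *groups*:
$$\{R_0,v_1,\dots,v_r,w_0\},\qquad\{R_l,u_l,w_l\},\qquad\{R_{r+g},s_g,f_g,w_{r+g}\}.$$
We number each group by its base row. The probes, and one filler vector, are
$$\varphi_{jlg,1}=e_t+e_{v_j}+e_{u_l}+e_{f_g},\qquad\varphi_{jlg,0}=e_t+e_{v_j}+e_{u_l}+e_{w_{r+g}},\qquad\psi=e_t+e_{u_1}.$$

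**Lemma 5.2.** *We have $\psi\in\Sigma_{2r+1}(A_\sigma)$. If $b=\sigma_{jlg}$, then $\varphi_{jlg,b}$ is within distance $\beta\sqrt n$ of $\Sigma_{2r+1}(A_\sigma)$.*

*Proof.* Starting from $\varphi_{jlg,b}$, set $u_l=1+\mu_{lj}$, set $s_{g'}=\beta\sigma_{jlg'}$ for $g'\ne g$, and set
$$y_i=\beta\sum_{g':\,r+g'>i}\sigma_{jlg'}4^{i-r-g'} .$$
No coordinate has moved by more than $\beta$. At the new point all chain rows vanish, and each group has exactly one nonzero row. The same is true at $\psi$. ∎

For a coordinate $\xi$, let $\Pi(\xi)$ be the set of rows in whose formula $\xi$ appears. We count $v_j$ as appearing in $R_l$ even when $\mu_{lj}=0$. The *anchors* are the $n+1$ vectors
$$\begin{aligned}
x_{w_G}&=e_{w_G}&&(0\le G\le 2r),\\
x_\xi&=e_\xi+2\sum_{G:\,R_G\in\Pi(\xi)}e_{w_G}&&(\text{all other coordinates }\xi),\\
x_*&=e_{w_0}+\theta e_t+\sum_{G=1}^{2r}e_{z_G}-\sum_{i=0}^H4^{i-H}e_{y_i}.
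\end{aligned}$$
Substituting into the rows gives, for every $\sigma$,
$$\operatorname{supp}(A_\sigma x_\xi)=\Pi(\xi)\cup\{w_G:R_G\in\Pi(\xi)\},\qquad\operatorname{supp}(A_\sigma x_*)=\{R_0,w_0\}.\tag{2}$$
These supports have size at most $4r+3\le k$, and all entries on them have absolute value at least $\beta$. Each anchor has norm at most $\sqrt n$.

**Lemma 5.3.** *There is an absolute constant $K_1$ such that the following holds for $\epsilon\le p^{-K_1}$. Let $\|A'-A_0\|\le\epsilon$. Suppose every anchor $x$ is within $\epsilon$ of a vector $x'$ with $\|A'x'\|_0\le\|A_0x\|_0$. Then:*

1. *Every $x$ within $1/10$ of $\psi$ has $\|A'x\|_0\ge2r+1$.*
2. *For no $(j,l,g)$ are both $\varphi_{jlg,0}$ and $\varphi_{jlg,1}$ within $1/10$ of $\Sigma_{2r+1}(A')$.*

The proof is in Appendix B. The difficulty is that the bits sit at exponentially small scales, while $\epsilon$ is only polynomially small. The anchors $x_\xi$ force the exact zero pattern of the matrix after a small change of coordinates. The anchor $x_*$ then forces the coefficients of the $z_G$ to be exponentially small.

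### 5.2 Multiple Blocks

Split $\mathbb R^p$ into $B=\lfloor p/n\rfloor-1\ge6$ *main blocks* of size $n$ and one *padding block* of size $n_0\in[n,2n)$. Reserve five main blocks for filler. Let $\Omega$ be the set of tuples $\omega$ consisting of one of the other $B-5$ main blocks and a triple $(j,l,g)$. Then
$$N:=|\Omega|=(B-5)r^3\ge\frac{p}{8n}\Big(\frac k{13}\Big)^3\ge cpk^2,\qquad N\le p^3.$$
For $\sigma\in\{0,1\}^\Omega$, let $\mathbf A_\sigma$ be the block diagonal matrix that is the identity on the padding block, $A_0$ on each filler block, and the matrix of Section 5.1 with the corresponding bits on each remaining block.

The *lifted probe* $Q_{\omega,b}$ equals $\varphi_{jlg,b}$ on the block of $\omega$, equals $\psi$ on each filler block, and has ones in the first $k'$ padding coordinates. It is zero elsewhere, so $\|Q_{\omega,b}\|\le5$.

A *lifted anchor* equals an anchor $x$ on one main block, has ones in the first $k-\|A_0x\|_0$ padding coordinates, and is zero elsewhere. By (2), it lies in $\Sigma_k(\mathbf A_\sigma)$ for every $\sigma$.

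A *window* $W$ is either a main block or one of the $n_0$ cyclic intervals of length $n$ in the padding block. The intervals are counted with repetition if $n_0=n$. The $n$ rows of $\mathbf A_0$ that belong to $W$ are supported on $W$. Their kernels inside $\mathbb R^W$ are the *facets* of $W$. Each facet is a $k$-dimensional subspace contained in $\Sigma_k(\mathbf A_0)$.

Let $\nu_0$ be the following distribution on the unit ball.

- With probability $1/2$, choose a window and one of its facets uniformly, and draw a uniform unit vector from the facet.
- Otherwise, choose a lifted anchor uniformly and divide it by $p$.

This distribution does not depend on $\sigma$.

**Lemma 5.4.** *There is an absolute constant $K_2$ such that the following holds with $\epsilon_0=p^{-K_2}$. If a dictionary $D$ with $p$ atoms has $\mathbb E_{\nu_0}h_D<\epsilon_0$, then for every $\omega\in\Omega$,*
$$\max_{b\in\{0,1\}}h_D(Q_{\omega,b}/5)\ge1/60 .$$

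The proof is in Appendix C.

### 5.3 Proof of Theorem 5.1

Take $K\ge K_2+3$ and put $\alpha=N/(2m)\le\epsilon_0/2$. Let $\nu_\sigma$ draw from $\nu_0$ with probability $1-\alpha$. With probability $\alpha$, it picks $\omega\in\Omega$ uniformly and returns $Q_{\omega,\sigma_\omega}/5$.

We first bound $L^*$ using the dictionary given by $\mathbf A_\sigma$. Its error on lifted anchors is zero. Only the rows $R_l$ with $l\in[r]$ depend on $\sigma$. They have norm at least $1$ and move by at most $\sqrt r\,\beta4^{-r}$, so this number bounds the error on unit vectors in facets. By Lemma 5.2 and $k=6(2r+1)+k'$, the error on $Q_{\omega,\sigma_\omega}/5$ is at most $\beta\sqrt n$. Using (1),
$$L^*\le\sqrt r\,\beta4^{-r}+\alpha\beta\sqrt n\le1/m.$$

Now draw $\sigma$ uniformly. Condition on the sample, on the mixture component and index $\omega$ of each draw, and on the randomness of the algorithm. This fixes $\hat D$. Let $U$ be the fraction of indices $\omega$ that were never drawn. Their bits are still uniform.

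If $\mathbb E_{\nu_0}h_{\hat D}\ge\epsilon_0$, then $L(\hat D)\ge\epsilon_0/2\ge\alpha$. Otherwise, Lemma 5.4 shows that each undrawn index has conditional expected error at least $1/120$. In both cases, the conditional expectation of $L(\hat D)$ is at least $\alpha U/120$.

Since $\mathbb EU=(1-\frac1{2m})^m\ge1/2$, the average of $\mathbb EL(\hat D)$ over $\sigma$ is at least $N/(480m)$. Some $\sigma$ attains at least this average. ∎

## 6 THEORETICAL EXAMPLE: SQUARE DICTIONARIES

Suppose we learn $p=d=8k$ atoms in $\mathbb R^d$, with $d^K\le m\le2^{k/13}$. Corollary 4.1.2 and Theorem 5.1 give
$$c\,\frac{d^3}{m}\ \le\ \inf_{\hat D}\ \sup_{\nu:\,L^*\le1/m}\mathbb EL(\hat D)\ \le\ C\,\frac{d^3\log^2m}{m}.$$
The rate is cubic in $d$ even though the dictionary has only $d^2$ entries. If we are promised that an incoherent dictionary has error at most $1/m$, then minimizing the training error over incoherent dictionaries achieves $\tilde O(d^2/m)$. So the incoherence assumption in the fast rate $\tilde O(dp/m)$ of Vainsencher et al. (2011) cannot be removed by any choice of training algorithm.

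## 7 CONCLUSION AND FUTURE WORK

We proved that dictionary learning has fast rates in every dimension. For unrestricted $k$-sparse dictionaries and nearly representable data, we determined the minimax rate $pk^2/m$ up to logarithms.

The lower bound has two limitations. It needs $p^K\le m\le 2^{k/13}$, where we did not optimize $K$, and it does not allow the learner extra atoms or extra sparsity. It would be interesting to know whether it holds already for $m$ of order $pk^2$. We also have not proved matching lower bounds for the other two rates in Corollary 4.1.1.

# Appendix

## A Proof of the Fast Rate (Theorem 4.1)

After multiplying $\Gamma$ by a constant, Lemmas 3.2 and 3.3 let us assume that $\Gamma\ge1$ and $\log N_\infty(\mathcal G,\gamma,2m)\le\Gamma/\gamma^2$ for $1/m\le\gamma\le1$.

Let $L'_m$ be the empirical error on an independent sample $x_1',\dots,x_m'$. Fix $D$. We have $\operatorname{Var}(h_D)\le L(D)$, and $|\sqrt a-\sqrt b|\le|a-b|/\sqrt b$ for $b>0$. Hence
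$$\mathbb E\big(\sqrt{L'_m(D)}-\sqrt{L(D)}\big)^2\le1/m,$$
which also holds trivially when $L(D)=0$. So the two square roots are within $2/\sqrt m$ with probability at least $3/4$. It follows that for every $u>0$,
$$\Pr\Big[\sup_D\big|\sqrt L-\sqrt{L_m}\big|>u+\tfrac2{\sqrt m}\Big]\le\frac43\Pr\Big[\sup_D\big|\sqrt{L'_m}-\sqrt{L_m}\big|>u\Big].\tag{3}$$

Condition on the $2m$ points, and swap each pair $x_i,x_i'$ according to an independent uniform sign $\zeta_i$. For a function $F$, let $|F|$ be its Euclidean norm on the $2m$ points, and let
$$Z(F)=\sum_{i=1}^m\zeta_i\big(F(x_i)-F(x_i')\big).$$
Hoeffding's inequality gives $\Pr\big[|Z(F)|>2\sqrt s\,|F|\big]\le2e^{-s}$.

Let $J=\lfloor\log_2m\rfloor$. For $g\in\mathcal G$ and $1\le j\le J$, let $\hat g_j$ approximate $g$ in a minimal $2^{-j}$-cover. Put $g_j=\max(\hat g_j-2^{-j},0)$ and $g_0=0$. On the $2m$ points we have $0\le g_j\le g\le g_j+2^{1-j}$, so
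$$|g_j^2-g_{j-1}^2|\le2^{3-j}|g|.$$

There are at most $\exp(2\Gamma4^j)$ pairs $(g_j,g_{j-1})$. Apply Hoeffding's inequality to each difference $g_j^2-g_{j-1}^2$ with $s_j=2\Gamma4^j+j+\log(4/\delta)$. With probability at least $1-\delta/2$, every $g\in\mathcal G$ satisfies
$$|Z(g_J^2)|\le\sum_{j=1}^J2^{4-j}\sqrt{s_j}\,|g|\le C\Big(J\sqrt\Gamma+\sqrt{\log(1/\delta)}\Big)|g|.$$
The remainder is bounded deterministically:
$$|Z(g^2-g_J^2)|\le2^{2-J}\sqrt{2m}\,|g|\le8|g|.$$

Let $a$ and $b$ be the Euclidean norms of $g$ on the two samples after swapping. Then $Z(g^2)=a^2-b^2$ and $a+b\ge|g|$, so
$$|a-b|\le C\Big(J\sqrt\Gamma+\sqrt{\log(1/\delta)}\Big).$$
Dividing by $\sqrt m$ and using (3) proves the first claim. The second follows from $(a+b)^2\le(1+\eta)a^2+(1+1/\eta)b^2$. ∎

## B Proof of the Single Block Lemma (Lemma 5.3)

We write $O^*(\epsilon)$ for a quantity of norm at most $p^C\epsilon$. By taking $K_1$ large, we can make each such quantity smaller than any fixed power of $1/p$. By (1), the same is true of $3^{-r}$ and $\theta$ when $K$ is large.

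**Step 1: the zero pattern.** For each anchor, $A'x'=A_0x+O^*(\epsilon)$. The nonzero entries of $A_0x$ have absolute value at least $\beta$, so they are also nonzero in $A'x'$. The sparsity hypothesis then gives
$$\operatorname{supp}(A'x')=\operatorname{supp}(A_0x).$$

Define a matrix $T$ by $Te_{w_G}=x'_{w_G}$ and, for all other coordinates $\xi$,
$$Te_\xi=x'_\xi-\sum_{G:\,R_G\in\Pi(\xi)}\frac{(A'x'_\xi)_{w_G}}{(A'x'_{w_G})_{w_G}}\;x'_{w_G}.$$
Each fraction is $2+O^*(\epsilon)$, so $T=I+O^*(\epsilon)$ and $T$ is invertible.

The vector $A'x'_{w_G}$ is supported on $\{w_G,R_G\}$. By (2), the subtraction cancels exactly the entries outside $\Pi(\xi)$. Thus $A''=A'T$ has two properties:

- $A''=A_0+O^*(\epsilon)$.
- The coordinate $\xi$ has coefficient exactly zero in every row outside $\Pi(\xi)$.

Since $A'x=A''T^{-1}x$, it suffices to prove the lemma for $A''$ with $1/8$ in place of $1/10$. From now on, rows mean rows of $A''$. A plain row vanishes exactly when its coordinate does.

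**Step 2: the coefficients of the $z_G$.** Consider $x=T^{-1}x'_*=x_*+O^*(\epsilon)$. All rows other than $R_0$ and $w_0$ vanish at $x$. In particular, all plain coordinates other than $w_0$ are zero.

The chain rows now give $|y_0|\ge|t|/2$ and $|y_i|\ge3|y_{i-1}|$. Since $|y_H|\le2$, we get $|t|\le4\cdot3^{-H}$.

For $G\ge1$, the equation $R_G=0$ involves only $t$ and $z_G$ at this point. The coefficient of $t$ has absolute value at most $2$, and $z_G\ge1/2$. So the coefficient of $z_G$ in $R_G$ has absolute value at most
$$\theta'=16\cdot3^{-H}.$$

**Step 3: every group has a nonzero row.** Let $\|x\|\le3$ and $t\ge7/8$. Suppose all plain coordinates of group $G$ vanish. Then the base row $R_G$ of $A_0$ has value at least $\beta/2$ at $x$, so the base row of $A''$ is nonzero. Hence $\|A''x\|_0\ge2r+1$, which proves the first claim.

**Step 4: solutions near a probe.** Let $x\in\Sigma_{2r+1}(A'')$ be within $1/8$ of $\varphi_{jlg,b}$. By Step 3, each group has exactly one nonzero row, and all chain rows vanish. So if a plain coordinate is nonzero, the other plain coordinates and the base row of its group are zero.

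Rescale $x$ so that $t=1$. Then $\|x\|\le4$. The coordinates in the support of the probe are nonzero, and all others have absolute value at most $1/7$. Call a number *fixed* if it depends only on $A''$, $j$, $l$ and its own index, and not on $x$ or $b$. We go through the groups.

- In group $0$, we have $v_j\ne0$. So the other $v$ coordinates vanish, and $R_0=0$ shows that $v_j$ is fixed.
- In group $l'\in[r]$ with $l'\ne l$, a nonzero $u_{l'}$ would be close to $1$ by $R_{l'}=0$. This contradicts $|u_{l'}|\le1/7$, so $u_{l'}=0$.
- In group $l$, we have $u_l\neq0$. By $R_l=0$ and Step 2, $u_l$ is within $C\theta'$ of a fixed number.
- In group $r+g'$ with $g'\ne g$, a nonzero $f_{g'}$ would likewise be close to $1$, so $f_{g'}=0$. The coordinate $s_{g'}$ is either zero or within $C\theta'$ of a fixed number $\beta+O^*(\epsilon)$.
- In group $r+g$, we have $s_g=0$. Also $f_g=0$ if $b=0$, while $|f_g-1|\le 1/100$ if $b=1$.

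By $Y_0=0$, the coordinate $y_0$ is within $C\theta'$ of a fixed number. The other chain rows read
$$y_i=\lambda_iy_{i-1}-I_i,$$
where $\lambda_i\in[3,5]$ is fixed and the inputs $I_i$ satisfy the following.

- $I_i=0$ unless $r<i\le2r$.
- Every nonzero $I_i$ lies in $[0.9\beta,1.1\beta]$.
- For $i\ne r+g$, a nonzero $I_i$ is within $C\theta'$ of a fixed number.
- $I_{r+g}\ne0$ exactly when $b=1$.

**Step 5: the two probes are incompatible.** Suppose there are such solutions for both $b=0$ and $b=1$. Let $\Delta_i$ be the difference of their $y_i$ coordinates. Let $i_0$ be the first index at which exactly one of them has a nonzero input. Then $i_0\le r+g\le2r$.

We have $|\Delta_0|\le C\theta'$, and $|\Delta_i|\le5|\Delta_{i-1}|+C\theta'$ for $i<i_0$. Since $H\ge4r$,
$$5|\Delta_{i_0-1}|\le C\,5^{2r}\theta'\le C\,3^{-r}\le0.1\beta .$$
Therefore $|\Delta_{i_0}|\ge0.8\beta$.

For $i>i_0$ we have $|\Delta_i|\ge3|\Delta_{i-1}|-1.2\beta$. So $|\Delta_i|-0.6\beta$ at least triples at each step, and
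$$|\Delta_H|\ge0.2\beta\cdot3^{2r}>8.$$
This is impossible, because both solutions have norm at most $4$. ∎

## C Proof of the Multiple Block Lemma (Lemma 5.4)

Suppose that $\mathbb E_{\nu_0}h_D<\epsilon_0$, and that for some $\omega$ we have $h_D(Q_{\omega,b}/5)<1/60$ for both values of $b$.

Projecting the atoms onto $\mathbb R^p$ does not increase these errors. Also, $h_D(x)$ is an infimum of continuous functions of $D$, so it is upper semicontinuous in $D$. By the reverse Fatou lemma, the strict inequalities survive a small perturbation of $D$. We may therefore assume that $D$ is an invertible $p\times p$ matrix. Let $A'$ be $D^{-1}$ with its rows scaled to unit length. Then $h_D(x)=\operatorname{dist}(x,\Sigma_k(A'))$.

Write $P_V$ and $P_W$ for the orthogonal projections onto a facet $V$ and onto $\mathbb R^W$. Put $\tau=8p^4\epsilon_0$ and $\tau'=3p^5\tau$. We use two elementary facts.

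First, one coordinate of a uniform unit vector in $\mathbb R^k$ has density at most $\sqrt k/2$. So for a uniform unit vector $x$ in a facet $V$, and any $\rho$ with $P_V\rho\neq0$,
$$\Pr\big[|\langle\rho,x\rangle|\le s\|P_V\rho\|\big]\le s\sqrt k.\tag{4}$$

Second, for any two distinct rows of $\mathbf A_0$, some coordinate is absent from one and has a coefficient of absolute value at least $\beta$ in the other. All rows have norm between $1$ and $p$. So the sine of the angle between two rows is at least $p^{-5}$. For distinct facets $V,V'$ of a window $W$, this gives
$$\|P_V\rho\|\le\tau\ \text{ and }\ \|P_{V'}\rho\|\le\tau\quad\Longrightarrow\quad\|P_W\rho\|\le\tau'.\tag{5}$$
Indeed, the component of $P_W\rho$ normal to $V$ has length at most $2p^5\tau$.

**Step 1: few rows are large on a facet.** There are at most $p^2$ facets, so the mean of $h_D$ on the unit sphere of each is less than $2p^2\epsilon_0$.

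Suppose $k+1$ rows $\rho$ of $A'$ had $\|P_V\rho\|>\tau$. By (4) with $s=1/(2p^2)$, all of them satisfy $|\langle\rho,x\rangle|>4p^2\epsilon_0$ with probability at least $1/2$. Every point of $\Sigma_k(A')$ is annihilated by one of these rows, so $h_D(x)\ge4p^2\epsilon_0$ on that event. This contradicts the bound on the mean. Hence, on each facet, at most $k$ rows have $\|P_V\rho\|>\tau$.

**Step 2: identifying the rows.** Call a row $\rho$ *active* on $W$ if $\|P_W\rho\|>\tau'$. By (5), an active row exceeds $\tau$ on at least $k$ of the $k+1$ facets of $W$. By Step 1 and double counting, at most $n=k+1$ rows are active on $W$. If exactly $n$ are active, then the relation $\|P_V\rho\|\le\tau$ is a bijection between the active rows and the facets of $W$.

Give each main block weight $n$ and each padding window weight $1$. The total weight is $p$, and each coordinate lies in windows of total weight $n$. For each of the $p$ rows, choose a coordinate where it has absolute value at least $p^{-1/2}>\tau'$. The row is active on every window containing that coordinate.

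The weighted number of active pairs is therefore at least $pn$, and by the previous paragraph it is at most $pn$. So every window has exactly $n$ active rows, and each row is active only on windows that contain its chosen coordinate. There are now two cases.

- If the chosen coordinate of $\rho$ is in a main block $W$, then $\rho$ is $O^*(\epsilon_0)$ outside $W$. Inside $W$, it is within $\tau$ of the line normal to one facet.
- If the chosen coordinate is a padding coordinate $i$, then on each window containing $i$ the row is within $\tau$ of a coordinate axis. That axis must be the $i$th one. The row is inactive on all other windows.

In both cases, $\rho$ is within $O^*(\epsilon_0)$ of a normalized row of $\mathbf A_0$, up to sign. Every row of $\mathbf A_0$ occurs, by the bijection in each window. Permuting and rescaling the rows of $A'$ does not change $\Sigma_k(A')$, so we may assume
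$$A'=\mathbf A_0+O^*(\epsilon_0).$$

**Step 3: separating the blocks.** For a window $W$, let $U_W$ be the subspace on which all rows of $A'$ not belonging to $W$ vanish. Let $x$ be a uniform unit vector in a facet $V$ of $W$.

The $k$ rows of $\mathbf A_0$ in $W$ that do not define $V$ have projections of length at least $p^{-5}$ on $V$. By (4), with probability at least $3/4$ they all exceed $p^{-7}/4$ in absolute value at $x$. By Markov's inequality, $h_D(x)\le8p^2\epsilon_0$ with probability at least $3/4$. When both events occur, the corresponding $k$ rows of $A'$ are nonzero at a nearest point of $\Sigma_k(A')$. That point then lies in $U_W$.

So every unit vector $\rho\perp U_W$ satisfies $|\langle\rho,x\rangle|\le8p^2\epsilon_0$ with probability at least $1/2$. By (4), $\|P_V\rho\|\le16p^2\sqrt k\,\epsilon_0\le\tau$. This holds for all facets of $W$, so (5) gives $\|P_W\rho\|\le\tau'$. Hence each $e_i$ with $i\in W$ is within $\tau'$ of $U_W$.

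For each coordinate $i$, choose a window $W$ containing it, and let $T_0e_i$ be the projection of $e_i$ onto $U_W$. Then $T_0=I+O^*(\epsilon_0)$. The matrix $\tilde A=A'T_0$ is exactly block diagonal, and $\tilde A=\mathbf A_0+O^*(\epsilon_0)$.

**Step 4: applying the single block lemma.** Each scaled lifted anchor has probability at least $1/(4p)$ under $\nu_0$. So each lifted anchor is within $O^*(\epsilon_0)$ of a point of $\Sigma_k(\tilde A)=T_0^{-1}\Sigma_k(A')$. If the underlying anchor is $x$, then at least $k-\|A_0x\|_0$ padding rows are nonzero at that point. This leaves at most $\|A_0x\|_0$ nonzero rows in the anchor's block. For $K_2$ large enough, every main block of $\tilde A$ therefore satisfies the hypotheses of Lemma 5.3.

Finally, both vectors $Q_{\omega,b}$ are within $1/12$ of $\Sigma_k(A')$, and hence within $1/10$ of points of $\Sigma_k(\tilde A)$. At each of these two points, at least $k'$ padding rows are nonzero. By the first part of Lemma 5.3, each of the five filler blocks has at least $2r+1$ nonzero rows. Since $k=6(2r+1)+k'$, the block of $\omega$ has at most $2r+1$ nonzero rows. This holds for both values of $b$, which contradicts the second part of Lemma 5.3. ∎
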